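\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tb}{\mathsf{b}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
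\title{A Hierarchy of Outliers for the Conjugate Kernel\\ at Every Polynomial Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the conjugate kernel $M=\frac1mYY^\top$, $Y=f(WX/\sqrt{n_0})$, of a random neural network whose width and sample size are of order $n_0^\ell$, for any integer $\ell\ge1$. Weights and data either have i.i.d. entries with finite moments or are isotropic log-concave vectors. The empirical eigenvalue distribution is universal, but the largest eigenvalues are not, and under an explicit nondegeneracy condition we locate all of them. For i.i.d. entries the outliers form clusters, indexed by a partition of $\ell$ and an integer, of sizes up to order $n_0^{\ell-1}$. We give the exact size, the threshold and the position of each cluster, in terms of the first $2\ell$ moments of the entries and of Hankel determinants built from $f$. We also describe the eigenvectors, and show that each outlier is attached to a function of the data whose test error decreases as the outlier moves away from the bulk.
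\end{abstract}

\section{Introduction}

The subject of this article is the top of the spectrum of the conjugate kernel of a one-layer random neural network, when the width and the sample size grow like an arbitrary integer power of the input dimension.

Such a network sends an $n_0\times m$ data matrix $X$ to $Y=f(WX/\sqrt{n_0})$. Here $W$ is an $n_1\times n_0$ matrix of weights and the activation $f$ acts entrywise. Ridge regression on the features $Y$ is governed by $M=\frac1mYY^\top$. Louart, Liao and Couillet \cite{LLC} saw in simulations that isolated eigenvalues of $M$, whose position varies with the law of the weights, go together with a smaller test error. One would therefore like to know which outliers a network has, what they record about weights and data, and what they let the network learn.

The proportional regime $n_1\asymp m\asymp n_0$ is well understood. The limiting empirical eigenvalue distribution (e.e.d.) was found in \cite{PW,BP21} and does not depend on the laws of the entries. Benigni and P\'ech\'e \cite{BP22} showed that the largest eigenvalue does. For centered $f$ it behaves as in a linear model with a rank two perturbation, whose size is set by the two kurtoses. For Gaussian weights, outliers created by a signal in the data were studied in \cite{WWF,CWKM}. Local laws and Tracy--Widom limits for columns with dependent coordinates are proved in \cite{FMPW,CL,MFM,MYZ}. These last results assume that quadratic forms concentrate at the scale of the Hilbert--Schmidt norm, possibly after removing a radial factor.

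Less is known when $n_1\asymp m\asymp n_0^\ell$ with $\ell\geq2$. This is the regime in which the network learns nonlinear functions, and the concentration just mentioned fails there. The test error was computed on the sphere in \cite{MMM,HLM}, by means of spherical harmonics. For inner-product kernel matrices, the e.e.d. was found in \cite{LY} and proved universal in \cite{DLMY}. The work closest to ours is \cite{KNH}, which removes a low-rank part from such a matrix and shows that the norm of the rest converges to the edge. For sample sizes of order $n_0^2$, \cite{PWZ} approximates kernel matrices by quadratic ones and \cite{CWKM} finds a spike carried by Gaussian mixture data. To our knowledge, the outliers created by the laws of $W$ and $X$ have not been determined for any $\ell\ge2$.

The obstacle is that, for general laws, no basis is known that diagonalizes the integral operator with kernel $f(\la w,x\ra/\sqrt{n_0})$. In the basis of orthogonal polynomials, some off-diagonal entries are much larger than the singular values one is after. We diagonalize this operator asymptotically, in operator norm and at every scale. The answer is a product of three factors, which depend respectively on the weights, the activation and the data. It reveals a hierarchy of outliers, in which the moment of order $2\ell$ of the entries first appears at scale $n_0^\ell$.

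Section \ref{s2} contains the results and an outline of the proof. Section \ref{s3} gives two estimates on the laws. Section \ref{s4} diagonalizes the integral operator, and Section \ref{s5} describes the effect of sampling on a spectrum. The two are combined in Section \ref{s6}.

\section{Model and results}\label{s2}

We write $d=n_0$. The matrices $W$ and $X$ are independent. The rows $w_1,\dots,w_{n_1}$ of $W$ are independent copies of a vector $w\in\R^d$, and the columns $x_1,\dots,x_m$ of $X$ are independent copies of $x\in\R^d$. Each of $w$ and $x$ is centered, has identity covariance, and is of one of two types:
\begin{itemize}
\item[(I)] its coordinates are i.i.d., with a fixed law having moments of all orders;
\item[(P)] it satisfies the Poincar\'e inequality $\operatorname{Var}F\le C_d\,\E|\nabla F|^2$ with $C_d=d^{o(1)}$.
\end{itemize}
Every isotropic log-concave vector is of type (P), with $C_d=O(\log d)$ \cite{Kl}.

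The function $f$ is smooth, and each of its derivatives grows at most polynomially. It need not be centered. We fix an integer $\ell\ge1$ and assume that, as $d\to\infty$,
\[
\frac{d^\ell}{\ell!\,n_1}\to\psi\in(0,\infty),\qquad \frac{n_1}{m}\to\gamma\in(0,\infty).
\]
The eigenvalues of $M$ are $\lambda_1\ge\lambda_2\ge\cdots$. Limits of random quantities are in probability. With $\cN$ a standard Gaussian variable, set
\[
a_k=\E f^{(k)}(\cN),\qquad \theta=\frac{a_\ell^2}{\ell!},\qquad \vartheta=\sum_{k>\ell}\frac{a_k^2}{k!}.
\]
We assume $\theta+\vartheta>0$, that is, $f$ is not a polynomial of degree less than $\ell$. Define
\begin{equation}\label{Psi}
\chi(t)=\frac{\vartheta}{t}+\frac{\theta}{t-\theta/\psi},\qquad \Psi(t)=t\,(1+\chi(t))(1+\gamma\chi(t)).
\end{equation}
On $(\theta/\psi,\infty)$ the function $\Psi$ is strictly convex and diverges at both ends. Let $t_*$ be its minimizer and $\mathbf u_+=\Psi(t_*)$.

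We begin with the bulk, which depends on neither law. For $\ell=1$ it is the one found in \cite{PW,BP21}.

\begin{theorem}\label{bulk}
The e.e.d. of $M$ converges weakly to a compactly supported probability measure $\mu$ with top edge $\mathbf u_+$. It is determined by $\int\frac{y}{\Psi(t)-y}\,\mu(dy)=\chi(t)$ for $t>t_*$.
\end{theorem}

To describe the outliers we need an operator for each law and one for $f$. Let $\cH_k$ be the space of homogeneous polynomials of degree $k$ on $\R^d$, with the inner product $\la y^\alpha,y^\beta\ra=\alpha!\,\mathbf 1_{\alpha=\beta}$. In $L^2(x)$, let $\cP^x_{<k}$ be the polynomials of degree less than $k$ and $\cP^x_{\ge k}$ their orthogonal complement. Define
\[
\iota^x_k:\cH_k\to L^2(x),\qquad \iota_k^xp=\text{the projection of }p(x)\text{ on }\cP^x_{\ge k},\qquad D^x_k=(\iota^x_k)^*\iota^x_k .
\]
The range $\cP^x_k$ of $\iota_k^x$ consists of the orthogonal polynomials of degree $k$. The operators $D_0^x$ and $D_1^x$ are the identity, and so is every $D_k^x$ when $x$ is Gaussian. The same notation is used for $w$.

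The activation enters through the Hankel determinants
\[
H_{i,r}=\det\big(g_i^{(u+v)}(0)\big)_{0\le u,v<r},\qquad g_i(s)=\E f^{(i)}(e^{s/2}\cN),\qquad H_{i,0}=1 .
\]
They are polynomials in the $a_k$.

\begin{definition}\label{nd}
The model is \emph{nondegenerate at level $\ell$} if
\begin{itemize}
\item[(a)] $H_{i,r}\neq0$ whenever $i+2r\in\{\ell,\ell+1\}$;
\item[(b)] $D_k^w\ge d^{-o(1)}$ and $D_k^x\ge d^{-o(1)}$ for all $k<\ell$.
\end{itemize}
\end{definition}

Condition (b) always holds for $\ell\le2$. For type (I), it says that the support of the law of an entry has at least $\ell$ points. Condition (a) reads $a_0a_1\ne0$ for $\ell=2$. It is generic in the following sense.

\begin{lemma}\label{generic}
If the part of $f$ with the parity of $i$ is not a polynomial, then the determinant $H_{i,r}$ of $f(\sigma\,\cdot)$ vanishes only for a discrete set of $\sigma>0$.
\end{lemma}
\begin{proof}
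Up to a power of $\sigma$, it is the Wronskian of the analytic functions $g_i,\dots,g_i^{(r-1)}$ at $2\log\sigma$. If it vanishes identically, then $g_i$ solves a linear differential equation with constant coefficients and is an exponential polynomial. As $s\to-\infty$, $g_i$ has an expansion to all orders in powers of $e^s$, so it is a polynomial in $e^s$. By injectivity of the Laplace transform, the even part of $f^{(i)}$ is then a polynomial.
\end{proof}

The space $\cH_\ell$ is the orthogonal sum over $0\le r\le\ell/2$ of the spaces $|y|^{2r}\times\{$harmonic polynomials in $\cH_{\ell-2r}\}$. Let $B_\ell$ act on the $r$-th summand as the scalar $\beta_r$, and define $\Gamma_\ell$, by
\begin{equation}\label{Gamma}
\beta_r=\frac{2^r}{r!}\,\frac{H_{\ell-2r,\,r+1}}{H_{\ell-2r,\,r}},\qquad\qquad \Gamma_\ell=\iota^w_\ell\,B_\ell\,(\iota_\ell^x)^* .
\end{equation}
For instance $\beta_0=a_\ell$ and $\beta_1=a_\ell+\frac12a_{\ell+2}-a_\ell^2/(2a_{\ell-2})$. The singular values $s_1(\Gamma_\ell)\ge s_2(\Gamma_\ell)\ge\cdots$ are those of the matrix $(D^w_\ell)^{1/2}B_\ell(D^x_\ell)^{1/2}$. Let $N=\binom{d+\ell-1}{\ell-1}$ be the number of monomials of degree less than $\ell$. Our main result is the following.

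\begin{theorem}\label{main}
Suppose that the model is nondegenerate at level $\ell$. For every $\e>0$, $\lambda_N\ge d^{1-\e}$ with probability tending to one. For every sequence $k_d=o(d^\ell)$, uniformly in $1\le k\le k_d$,
\[
\lambda_{N+k}=(1+o(1))\;\Psi\Big(\max\Big\{t_*,\ \frac{s_k(\Gamma_\ell)^2}{\ell!\,\psi}\Big\}\Big).
\]
\end{theorem}

By Theorem \ref{bulk}, only $o(d^\ell)$ eigenvalues exceed $\mathbf u_++\e$, so all of them are accounted for.

For i.i.d. entries the result is explicit. Let $h_k(W)=\frac1{k!}\min\E P(W_{11})^2$, the minimum being over monic polynomials of degree $k$, and define $h_k(X)$ likewise. Given a partition $\fp=(\fp_1,\fp_2,\dots)$ of $\ell$, delete $r$ parts equal to $2$, and let $N(\fp,r)$ count the monomials in $d$ variables whose nonzero exponents form the remaining partition. Put $N(\fp,r)=0$ if $\fp$ has fewer than $r$ such parts.

\begin{theorem}\label{iid}
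Suppose in addition that $w$ and $x$ are of type (I), and set
\[
\tau_{\fp,r}=\frac{\beta_r^2}{\ell!\,\psi}\prod_i h_{\fp_i}(W)\,h_{\fp_i}(X).
\]
Each pair $(\fp,r)$ with $\tau_{\fp,r}>t_*$ contributes exactly $N(\fp,r)-N(\fp,r+1)$ eigenvalues converging to $\Psi(\tau_{\fp,r})$. Apart from these and the $N$ divergent ones, all eigenvalues are at most $\mathbf u_++o(1)$.
\end{theorem}

Consider $\ell=2$ and entries with vanishing third moments. Write $\kappa_w=\E W_{11}^4-1$ and $\kappa_x=\E X_{11}^4-1$, as in \cite{BP22}. The two candidates for outliers are
\begin{equation}\label{two}
\tau_{(2),0}=\frac{\kappa_w\kappa_x}{8\psi}\,a_2^2\quad(d-1\text{ times}),\qquad 
\tau_{(2),1}=\frac{\kappa_w\kappa_x}{8\psi}\Big(a_2+\frac{a_4}2-\frac{a_2^2}{2a_0}\Big)^2\quad(\text{once}).
\end{equation}
So $d-1$ eigenvalues leave the bulk together when $\kappa_w\kappa_x$ crosses a threshold. For $\ell=3$ there are three possible clusters, of sizes $d^2-2d$, $d$ and $d$.

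In general the outliers depend only on the first $2\ell$ moments. This number is optimal when $\ell\ge2$ and $a_\ell h_\ell(X)\ne0$: raising $\E W_{11}^{2\ell}$ with the lower moments fixed makes $\tau_{(\ell),0}$ arbitrarily large.

The next theorem compares the whole spectrum with that of a linear model. It includes the divergent eigenvalues and any that lie in gaps of the bulk. We define $\Gamma_k$ by \eqref{Gamma} at level $k$, written as a matrix in orthonormal bases; thus $\Gamma_0=a_0$.

\begin{theorem}\label{linear}
Suppose that the model is nondegenerate at levels $1,\dots,\ell$. Let
\[
M_{\mathrm{Lin}}=\frac1m\tilde Y\tilde Y^\top,\qquad \tilde Y=\sqrt\vartheta\,\tilde Z+\sum_{k=0}^\ell d^{-k/2}\,\tilde W_k\Gamma_k\tilde X_k,
\]
where $\tilde Z,\tilde W_k,\tilde X_k$ are independent matrices with i.i.d. standard Gaussian entries. Then
\[
\max_i\frac{|\lambda_i(M)-\lambda_i(M_{\mathrm{Lin}})|}{1+\lambda_i(M)}\to0 .
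\]
\end{theorem}

We turn to eigenvectors and learning. Call unit vectors $\Phi\in\cP^w_\ell$ and $\varphi\in\cP_\ell^x$ a \emph{singular pair of strength $\tau$} if $\Gamma_\ell\varphi-s\Phi$ and $\Gamma_\ell^*\Phi-s\varphi$ tend to zero in norm, where $s=\sqrt{\ell!\,\psi\tau}$. For a target function $\varphi$ and a fixed penalty $\nu>0$, let $\hat{\mathbf c}\in\R^{n_1}$ minimize $\frac1m\sum_j(\varphi(x_j)-(Y^\top \mathbf c)_j)^2+\nu|\mathbf c|^2$. The test error of $\mathbf c$ is
\[
\mathcal R(\mathbf c)=\E_x\big(\varphi(x)-\la \mathbf c,f(Wx/\sqrt d)\ra\big)^2 .
\]
For $t<0$, let $R_t$ be the operator equal to $0$ on $\cP^x_{<\ell}$ and to $t\,(t-\Gamma_\ell^*\Gamma_\ell/(\ell!\psi))^{-1}$ on $\cP^x_{\ge\ell}$.

\begin{theorem}\label{learn}
Suppose that the model is nondegenerate at level $\ell$.
\begin{enumerate}
\item Let $(\Phi,\varphi)$ be a singular pair of strength $\tau>t_*$, and let $\mathbf v=n_1^{-1/2}(\Phi(w_i))_{i\le n_1}$. For $0<\e<\Psi(\tau)-\mathbf u_+$,
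\[
\big|\mathbf 1_{[\Psi(\tau)-\e,\Psi(\tau)+\e]}(M)\,\mathbf v\big|^2\to\frac{\Psi'(\tau)}{1+\gamma\chi(\tau)} .
\]
\item Let $\varphi$ be any target with $\E\varphi(x)^2=1$ and $\E|\varphi(x)|^p\le d^{o(1)}$ for each $p$. Let $t_0<0$ be the smallest real solution of $\Psi(t_0)=-\nu$. Then
\[
\mathcal R(\hat{\mathbf c})=\la\varphi,(c_1R_{t_0}+c_2R_{t_0}^2)\varphi\ra+o(1),\qquad c_1=\frac{t_0\chi'(t_0)}{\Psi'(t_0)}>0,\quad c_2=\frac{1+\chi(t_0)}{\Psi'(t_0)}>0 .
\]
\end{enumerate}
\end{theorem}

The second formula has the form of the deterministic equivalent of \cite{DLM}, proved there under a Hanson--Wright hypothesis on the singular functions of the kernel. What matters here is that $R_{t_0}$ is explicit, and that $t_0,c_1,c_2$ do not depend on the laws. If $\varphi$ belongs to a singular pair of strength $\tau$, its test error tends to
\[
c_1\frac{|t_0|}{|t_0|+\tau}+c_2\Big(\frac{|t_0|}{|t_0|+\tau}\Big)^2,
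\]
which for $\tau>t_*$ is a strictly decreasing function of the position $\Psi(\tau)$ of the outlier. This proves, in our model, the relation observed in \cite{LLC}. In the example \eqref{two}, a target $\sum_iu_ix_i^2$ with $\sum_i u_i=0$ has strength $\tau_{(2),0}$. It is not learned with $\pm1$ weights, and if $a_2\neq0$ it is learned better and better as $\kappa_w$ grows.

\begin{remark}
We do not treat nonsmooth activations, and we do not classify the degenerate models. The case $\ell=1$, $a_0=0$ of \cite{BP22} is degenerate. For $\ell=1$ and $a_0\ne0$, Theorem \ref{main} gives one divergent eigenvalue and no other outlier above the bulk, and the kurtoses first appear in \eqref{two}. For $\ell\ge3$, condition (a) no longer contains the requirement $a_0\neq0$. Remark \ref{ext} covers centered $f$ at $\ell=2$, and odd or even $f$.
\end{remark}

The proof has two parts.

\paragraph{The kernel operator.} Let $Z=\la w,x\ra/\sqrt d$, and let $T:L^2(x)\to L^2(w)$ have kernel $f(Z)$. By iterating a Poincar\'e inequality, as in higher order concentration \cite{AW}, we show that the block of $T$ between degrees $j$ and $k$ is $d^{-(j+k)/4}$ times a universal form. The singular values of order $d^{-\ell/2}$ then come from a Schur complement. A similar graded structure occurs in the flat limit of kernel matrices in fixed dimension \cite{BU}.

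\paragraph{Sampling.} We pass from $T$ to $M$ by sampling first the weights and then the data. Both steps need exact separation in the sense of \cite{BS}, with a growing number of spikes and weak concentration. We obtain it by adding one sample at a time while following a resolvent, an idea taken from the barrier method \cite{BSS,CT} and from the martingale interpolation of \cite{CM}.

\section{Preliminary steps}\label{s3}

\subsection{Approximation by polynomials}

For deterministic quantities, $A\prec B$ means $|A|\le C_\e d^\e B$ for every $\e>0$. We write $|\cdot|$ for Euclidean norms of vectors and tensors, $\|\cdot\|_p$ for $L^p$ norms and $\|\cdot\|$ for operator norms. The contraction of a symmetric tensor $\ta$ with a tensor $\tb$ of lower or equal order is $\ta[\tb]$. In $\cH_j$ one has $\la\ta[y^{\otimes j}],\tb[y^{\otimes j}]\ra=j!\la\ta,\tb\ra$.

For $p\geq2$, applying (P) to $|F-\E F|^{p/2}$ gives the standard bound
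\begin{equation}\label{Lp}
\|F(x)-\E F(x)\|_p\le C_p\sqrt{C_d}\,\|\nabla F(x)\|_p .
\end{equation}
For type (I) we use instead the moment Efron--Stein inequality \cite{BBLM}:
\begin{equation}\label{ES}
\|F(x)-\E F(x)\|_p\le C_p\Big\|\Big(\sum_i(F(x^{(i)})-F(x))^2\Big)^{1/2}\Big\|_p .
\end{equation}
Here $x^{(i)}$ is $x$ with its $i$-th coordinate resampled.

Call a random vector $y$ \emph{tame} if $\|\la u,y\ra\|_p\prec|u|$ for each $p$, uniformly in $u$. Vectors of either type are tame by \eqref{Lp} and \eqref{ES}. So are the points $(1-s)x+sx^{(i)}$, $0\le s\le1$. Call a smooth function $F$ on $\R^d$ \emph{slow} if, for some fixed $c$,
\[
\max_{|\alpha|=k}\|\partial^\alpha F(y)\|_p\prec d^{c-k/2}\qquad\text{for all $k$, all $p$ and all tame $y$.}
\]
Polynomials of bounded degree with coefficients $d^{O(1)}$ are slow. So is $y\mapsto\E[f^{(i)}(\la y,x\ra/\sqrt d)\varphi(x)]$ if $\|\varphi\|_2\le1$, by the Cauchy--Schwarz inequality. The class is stable under derivatives, products, and sums of $d^{O(1)}$ terms.

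\begin{lemma}\label{poinc}
Let $F$ be slow, $p\ge2$, $j\ge0$ and $c'>0$. For $k_0$ large enough,
\begin{equation}\label{p1}
\|F(x)-\E F(x)\|_p\prec\sum_{k=1}^{k_0}\|\nabla^kF(x)\|_p+d^{-c'} .
\end{equation}
If $\varphi\in\cP^x_{\ge j}$ is a unit vector and $\hat\varphi=\E[\varphi(x)x^{\otimes j}]/j!$, then $|\hat\varphi|\prec1$ and
\begin{equation}\label{p2}
\E[\varphi F]-\la\hat\varphi,\E\nabla^jF\ra\prec\sum_{k=j+1}^{k_0}\|\nabla^kF(x)\|_2+d^{-c'} .
\end{equation}
\end{lemma}
\begin{proof}
For type (P), \eqref{p1} follows from \eqref{Lp}. For type (I), expand each difference in \eqref{ES} by Taylor's formula to order $k_0$. The remainders are $\prec d^{c-(k_0+1)/2}$ in $L^p$. The terms of order $k$ contribute at most $\max_i|x^{(i)}-x|^k\,|\nabla^kF(x)|$. The maximum exceeds $d^\e$ with probability smaller than any power of $d$, and \eqref{p1} follows.

Let $Q_j$ be the polynomial of degree at most $j$ such that $\E\nabla^k(F-Q_j)(x)=0$ for all $k\le j$. It is found by solving a triangular system, it is slow, and its top degree part is $(\E\nabla^jF)[y^{\otimes j}]/j!$. Apply \eqref{p1} with $p=2$ to the components of $\nabla^k(F-Q_j)$ and sum the squares, successively for $k=j,j-1,\dots,0$. After increasing $k_0$, this bounds $\|F-Q_j\|_2$ by the right side of \eqref{p2}. Since $\E[\varphi Q_j]=\la\hat\varphi,\E\nabla^jF\ra$, we get \eqref{p2}.

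Finally, let $j\ge1$ and take $F=\ta[y^{\otimes j}]$ with $|\ta|=1$. Then $j!\la\hat\varphi,\ta\ra=\E[\varphi(F-Q_{j-1})]\prec1$.
\end{proof}

Note that $(\iota^x_j)^*\varphi=\hat\varphi[y^{\otimes j}]$. In particular $\|\iota_j^x\|\prec1$.

\subsection{Tensor powers}

Let $\fm_s$ be the moment tensor of order $s$ of a standard Gaussian vector. It vanishes for odd $s$, and $\ta[\fm_{2s}]=\frac{(2s)!}{2^ss!}\Tr^s\ta$, where $\Tr$ contracts two indices. Since $|\Tr\ta|\le\sqrt d\,|\ta|$, we have $|\ta[\fm_s]|=O(d^{s/4}|\ta|)$.

\begin{lemma}\label{tensor}
For every symmetric tensor $\ta$ of fixed order at least $s$,
\[
\|\ta[x^{\otimes s}]-\ta[\fm_s]\|_2\prec d^{(s-1)/4}|\ta|,\qquad\text{and hence}\qquad\|\ta[x^{\otimes s}]\|_2\prec d^{s/4}|\ta| .
\]
\end{lemma}
\begin{proof}
Working componentwise, we may assume that $\ta$ has order $s$ and norm one. The cases $s\le1$ are clear, and we use induction. By \eqref{p1}, the standard deviation of $\ta[x^{\otimes s}]$ is $\prec d^{(s-1)/4}$.

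For the mean, write $\ta[y^{\otimes s}]=\sum_iy_iF_i(y)$, where the $F_i$ are the components of $\ta[y^{\otimes(s-1)}]$. For $k\ge2$ the induction hypothesis gives $\sum_i\|\nabla^kF_i\|_2^2\prec d^{(s-3)/2}$. Apply \eqref{p2} with $j=1$ to each term, and then the Cauchy--Schwarz inequality in $i$:
\[
\E\,\ta[x^{\otimes s}]-(s-1)\,\E\,(\Tr\ta)[x^{\otimes(s-2)}]\prec\sqrt d\cdot d^{(s-3)/4}=d^{(s-1)/4}.
\]
Replacing $x^{\otimes(s-2)}$ by $\fm_{s-2}$ costs the same amount, and $(s-1)(\Tr\ta)[\fm_{s-2}]=\ta[\fm_s]$.
\end{proof}

\section{Singular values of the kernel operator}\label{s4}

\subsection{The blocks of $T$}

Let $L=\Delta/(2\sqrt d)$, with $\Delta$ the Laplacian. It is bounded on each $\cH_k$ uniformly in $d$, and $L^*$ is multiplication by $|y|^2/(2\sqrt d)$. For $p\in\cH_j$ and $q\in\cH_k$ put
\begin{equation}\label{B}
\cB(p,q)=\sum_{\substack{r,s,t\ge0\\ r+2s=j,\ r+2t=k}}a_{r+2s+2t}\,\frac{\la L^sp,L^tq\ra}{s!\,t!}.
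\end{equation}

\begin{proposition}\label{blocks}
Uniformly over unit vectors $\Phi\in\cP^w_{\ge j}$ and $\varphi\in\cP^x_{\ge k}$,
\[
d^{(j+k)/4}\la\Phi,T\varphi\ra-\cB\big((\iota^w_j)^*\Phi,(\iota^x_k)^*\varphi\big)\prec d^{-1/4}.
\]
\end{proposition}
\begin{proof}
Let $\ta(w)$ and $\tb(x)$ be symmetric tensors of orders $j$ and $k$, with $L^2$ norms at most one. Set $I(\ta,\tb)=\E\la\ta(w)\otimes\tb(x),\nabla_w^j\nabla_x^kf(Z)\ra$. By Leibniz's rule,
\begin{equation}\label{leib}
I(\ta,\tb)=\sum_r\binom jr\binom kr r!\,d^{-(j+k-r)/2}\,\E\Big[f^{(j+k-r)}(Z)\big\la\ta[x^{\otimes(j-r)}],\tb[w^{\otimes(k-r)}]\big\ra\Big].
\end{equation}
The event $|f^{(j+k-r)}(Z)|>d^\e$ contributes less than any power of $d$, because $|\ta(w)||\tb(x)|$ has $L^2$ norm at most one by independence. Off this event, use the Cauchy--Schwarz inequality and Lemma \ref{tensor}, conditionally on $w$ for the first factor and on $x$ for the second. The expectation is $\prec d^{(j+k-2r)/4}$. Therefore, for all orders $j$ and $k$,
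\begin{equation}\label{Ibound}
I(\ta,\tb)\prec d^{-(j+k)/4}.
\end{equation}

Now let $\ta$ have any order $i$. The function $F(y)=\E\la\ta(w),\nabla_w^if(\la w,y\ra/\sqrt d)\ra$ is slow. By \eqref{Ibound} and duality, $\|\nabla^{k'}F(x)\|_2\prec d^{-(i+k')/4}$ for every $k'$. Since $\E[\varphi F]=\E\la\ta,\nabla^iT\varphi\ra$, \eqref{p2} gives
\[
\E\la\ta,\nabla^iT\varphi\ra-I(\ta,\hat\varphi)\prec d^{-(i+k+1)/4}.
\]
In particular $\|\nabla^iT\varphi\|_2\prec d^{-(i+k)/4}$. A second use of \eqref{p2}, for the slow function $T\varphi$ and the vector $w$, yields
\begin{equation}\label{TI}
\la\Phi,T\varphi\ra-I(\hat\Phi,\hat\varphi)\prec d^{-(j+k+1)/4}.
\end{equation}

We next show that every $g$ with the regularity of $f$ satisfies
\begin{equation}\label{clt}
\E g(Z)-\E g(\cN)\prec d^{-1/4}.
\end{equation}
(For log-concave vectors, a central limit theorem for $Z$ is in \cite{JLV}.) The function $h(z)=-\int_0^1\E g'(tz+\sqrt{1-t^2}\cN)\,dt$ has the same regularity and solves Stein's equation $h'(z)-zh(z)=g(z)-\E g(\cN)$. Use \eqref{TI} for the kernel $h(Z)$, with $j=k=1$ and with $\Phi,\varphi$ the $i$-th coordinates. It gives $\E[\Phi\varphi\,h(Z)]-d^{-1/2}\E h'(Z)\prec d^{-3/4}$. Summing over $i$ gives $\E[Zh(Z)]-\E h'(Z)\prec d^{-1/4}$, which is \eqref{clt}.

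It remains to evaluate \eqref{leib} at the constant tensors $\hat\Phi,\hat\varphi$. By Lemma \ref{tensor} and the same truncation, we may replace the tensor powers by $\fm_{j-r}$ and $\fm_{k-r}$. By \eqref{clt}, we may then replace $\E f^{(j+k-r)}(Z)$ by $a_{j+k-r}$. Both errors are $\prec d^{-(j+k+1)/4}$. Only terms with $j=r+2s$ and $k=r+2t$ survive, and such a term equals
\[
\frac{j!\,k!}{r!\,2^{s+t}s!\,t!}\,d^{-(r+2s+2t)/2}\,a_{r+2s+2t}\,\la\Tr^s\hat\Phi,\Tr^t\hat\varphi\ra .
\]
As $\Delta^s(\hat\Phi[y^{\otimes j}])=\frac{j!}{r!}(\Tr^s\hat\Phi)[y^{\otimes r}]$, this is $d^{-(j+k)/4}$ times the corresponding term of \eqref{B}.
\end{proof}

\subsection{Most singular values are universal}

\begin{proposition}\label{rho}
The measures $\sum_\alpha s_\alpha(T)^2\,\delta_{n_1s_\alpha(T)^2}$ have bounded mass and converge vaguely on $[0,\infty)$ to $\rho_1=\vartheta\delta_0+\theta\delta_{\theta/\psi}$.
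\end{proposition}
\begin{proof}
The mass is $\E f(Z)^2$, which is bounded by \eqref{clt}. For $g\in C_c^1([0,\infty))$, the derivative of $s^2g(n_1s^2)$ is $O(s)$ uniformly in $n_1$. By the Hoffman--Wielandt inequality, $\sum_\alpha s_\alpha^2g(n_1s_\alpha^2)$ is thus a Lipschitz function of the operator on bounded sets for the Hilbert--Schmidt norm. By \eqref{clt} we may truncate the Hermite series of $f$, and so assume that $f$ is a polynomial.

Then $T$ is a finite sum of blocks $\cP^x_k\to\cP^w_j$. Such a block has rank $O(d^{\min(j,k)})$ and norm $\prec d^{-(j+k)/4}$. Its Hilbert--Schmidt norm therefore tends to zero if $j\ne k$. On $\cH_k$, the form $\cB$ is $a_k$ times the inner product plus a bounded form of rank $O(d^{k-2})$. Hence
\[
\Big\|T-\sum_ka_kd^{-k/2}\iota_k^w(\iota_k^x)^*\Big\|_{\HS}\to0 .
\]
We claim that
\begin{equation}\label{DHS}
\|D^x_k-I\|_{\HS}^2\prec d^{k-1/2}.
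\end{equation}
By Lemma \ref{tensor} with $s=2k$, the form $\E[p(x)q(x)]$ on $\cH_k$ differs from its Gaussian counterpart by $\prec d^{k-1/2}$ in squared Hilbert--Schmidt norm. These two forms differ from $D_k^x$ and from $I$, respectively, by forms of rank $O(d^{k-1})$. Since $\|D_k^x-I\|\prec1$, the claim follows.

By \eqref{DHS} for $x$ and $w$, the singular values of $T$ are at $\ell^2$ distance $o(1)$ from the numbers $|a_k|d^{-k/2}$, each repeated $\dim\cH_k\sim d^k/k!$ times. The levels $k<\ell$ escape to infinity. Level $\ell$ gives the atom at $\theta/\psi$, and the higher levels give the atom at $0$.
\end{proof}

\subsection{The Schur complement}

\begin{proposition}\label{schur}
Suppose that the model is nondegenerate at level $\ell$. In the decompositions $\cP_{<\ell}\oplus\cP_{\ge\ell}$,
\[
T=U\begin{pmatrix}T_{11}&0\\0&d^{-\ell/2}(\Gamma_\ell+\mathcal E)\end{pmatrix}V,
\]
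where $\|U-I\|+\|V-I\|+\|\mathcal E\|\prec d^{-1/4}$, and $T_{11}$ is an $N\times N$ block with $\|T_{11}^{-1}\|\prec d^{(\ell-1)/2}$. Consequently
\begin{equation}\label{sv}
s_N(T)\ge d^{-(\ell-1)/2-o(1)},\qquad \sup_{k\ge1}\big|d^{\ell/2}s_{N+k}(T)-s_k(\Gamma_\ell)\big|\prec d^{-1/4}.
\end{equation}
\end{proposition}
\begin{proof}
We first reduce $\cB$ to matrices of bounded size. For a harmonic $p\in\cH_i$ of norm one, let $e_u$ be $|y|^{2u}p$ normalized. The identity $\Delta(|y|^{2u}p)=2u(d+2i+2u-2)|y|^{2u-2}p$ gives
\begin{equation}\label{ladder}
Le_u=\sqrt{u/2}\,\big(1+O(1/d)\big)\,e_{u-1}.
\end{equation}
As $p$ runs over orthonormal bases of the harmonic polynomials, the $e_u$ form an orthonormal basis of $\bigoplus_k\cH_k$. The form $\cB$ does not couple different $p$. By \eqref{B} and \eqref{ladder}, $\cB(e_u,e_v)=b_{uv}+O(1/d)$, where
\[
b_{uv}=\sqrt{2^{u+v}\,u!\,v!}\;\sum_{c=0}^{\min(u,v)}\frac{2^{-(u+v-c)}\,a_{i+2(u+v-c)}}{c!\,(u-c)!\,(v-c)!}.
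\]
By the heat equation, the Taylor series of $\E f^{(i)}(\sqrt{1+z}\,\cN)$ is $\sum_na_{i+2n}(z/2)^n/n!$. Taking $z=s+t+st$ shows that the sum over $c$ is the coefficient of $s^ut^v$ in $g_i(\log(1+s)+\log(1+t))$. The substitution $s\mapsto\log(1+s)$ acts on Taylor coefficients by a lower unitriangular matrix. So these coefficients have the same leading minors as $g_i^{(u+v)}(0)/(u!v!)$, and
\begin{equation}\label{minor}
\det(b_{uv})_{0\le u,v<r}=H_{i,r}\prod_{u<r}\frac{2^u}{u!}.
\end{equation}

Write $\cB$ in $2\times2$ block form on $(\bigoplus_{k<\ell}\cH_k)\oplus\cH_\ell$. For $i\le\ell$, the number $r$ of indices $u$ with $i+2u<\ell$ satisfies $i+2r\in\{\ell,\ell+1\}$. By \eqref{minor} and condition (a), $\cB_{11}$ has a bounded inverse. When $i+2r=\ell$, the Schur complement at $e_r$ is a ratio of two consecutive minors, namely $\beta_r+O(1/d)$. Thus
\begin{equation}\label{SB}
\cB_{22}-\cB_{21}\cB_{11}^{-1}\cB_{12}=B_\ell+O(1/d).
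\end{equation}

Put $\jmath_1=\bigoplus_{k<\ell}\iota_k$ and $\jmath_2=\iota_\ell$. Let $\Lambda_1$ act as $d^{-k/4}$ on $\cP_k$ for $k<\ell$, and let $\Lambda_2=d^{-\ell/4}$. Proposition \ref{blocks} says that the four blocks of $T$ are
\[
T_{uv}=\Lambda_u\big(\jmath^w_u\,\cB_{uv}\,(\jmath^x_v)^*+\mathcal E_{uv}\big)\Lambda_v,\qquad\|\mathcal E_{uv}\|\prec d^{-1/4}.
\]
By condition (b), $\jmath_1^w$ and $\jmath_1^x$ have inverses of norm $\prec1$. It follows that $\|T_{11}^{-1}\|\prec d^{(\ell-1)/2}$, and that $T_{11}^{-1}T_{12}$ and $T_{21}T_{11}^{-1}$ have norms $\prec d^{-1/4}$. In $T_{22}-T_{21}T_{11}^{-1}T_{12}$ the factors $\Lambda_1$ and $\jmath_1$ cancel. By \eqref{SB}, this operator is $d^{-\ell/2}(\Gamma_\ell+\mathcal E)$. Block Gaussian elimination gives the factorization, and \eqref{sv} follows since $\|\Gamma_\ell\|\prec1$.
\end{proof}

\begin{lemma}\label{part}
If $w$ and $x$ are of type (I), the singular values of $\Gamma_\ell$ are, up to $O(d^{-1/2})$, the numbers $\sqrt{\ell!\,\psi\,\tau_{\fp,r}}$ with multiplicities $N(\fp,r)-N(\fp,r+1)$.
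\end{lemma}
\begin{proof}
Let $V_\fp$ be the span of the monomials whose nonzero exponents form $\fp$. The image of $y^\alpha$ under $\iota_\ell^x$ is the product of the monic orthogonal polynomials of degrees $\alpha_i$ in the coordinates. So $D^x_\ell$ acts on $V_\fp$ as $\prod_ih_{\fp_i}(X)$, and similarly for $w$.

We have $B_\ell=\sum_r\beta_r(\Pi_r-\Pi_{r+1})$, where $\Pi_r$ is the orthogonal projection of $\cH_\ell$ on the range of $(L^*)^r$. Define
\[
Ay^\alpha=\frac1{2\sqrt d}\sum_{i:\,\alpha_i=0}y_i^2\,y^\alpha .
\]
In the basis of normalized monomials, $L^*-A$ has $O(1)$ nonzero entries in each row and column, each of size $O(d^{-1/2})$. So $\|L^*-A\|=O(d^{-1/2})$. By \eqref{ladder}, $L^*$ is bounded below. Hence $A^r$ is injective for large $d$, and the projection $\Pi'_r$ on its range is within $O(d^{-1/2})$ of $\Pi_r$.

The $\Pi'_r$ decrease with $r$. Since $A$ adds one part equal to $2$ to the partition of a monomial, $\Pi_r'$ preserves $V_\fp$ and has rank $N(\fp,r)$ there. After replacing $\Pi_r$ by $\Pi'_r$, the three factors of $(D^w_\ell)^{1/2}B_\ell(D^x_\ell)^{1/2}$ commute, and the lemma follows.
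\end{proof}

\begin{remark}\label{ext}
The proofs of Theorems \ref{main} and \ref{iid} use nondegeneracy only through \eqref{sv}. Two degenerate cases are reached by changing the blocks.

Suppose that $w$ and $x$ have symmetric laws and that $f$ has the parity of $\ell$. Then $T$ acts between functions of that parity and vanishes on the others. The proof above applies to this restriction. Condition (a) is needed only for $i\equiv\ell\pmod2$, and $N$ counts only monomials of that parity. By Lemma \ref{generic}, this covers $\tanh(\sigma\,\cdot)$ for odd $\ell$ and generic $\sigma$.

Suppose instead that $\ell=2$, $a_0=0$, $a_1a_2\ne0$, and that both vectors are of type (I) with $h_2>0$. Move $\iota_2|y|^2$ into the first block. Then $\cB_{11}$ is invertible and $\cB_{12}=0$. The diagonal entry of $\cB_{11}^{-1}$ at $|y|^2$ vanishes, so $\|T_{11}^{-1}\|\prec d^{3/4}$. The single eigenvalue in \eqref{two} therefore diverges, and the cluster of $d-1$ is unchanged.
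\end{remark}

\section{Behavior of the eigenvalues under sampling}\label{s5}

In this section, random vectors take values in a real separable Hilbert space, depend on $n$, and need not be centered. We call $\xi$ \emph{concentrated} if there are $c\in(0,1]$ and constants $C_p$ such that
\begin{equation}\label{QC}
\|\la\xi,A\xi\ra-\E\la\xi,A\xi\ra\|_p\le C_pn^{-c}\|A\|\qquad\text{for all $p$ and all bounded $A$.}
\end{equation}
This property is preserved when a uniformly bounded operator is applied to $\xi$. An event is \emph{overwhelming} if its complement has probability smaller than any power of $n$. The \emph{index} of an operator is its number of negative eigenvalues.

\subsection{Adding one sample at a time}

\begin{lemma}\label{core}
Let $\xi_1,\dots,\xi_n$ be independent copies of a concentrated vector $\xi$, and let $\sC=\E\xi\xi^*$. Let $J=J^*=J^{-1}$ and $b=(1-\Tr\sC J)^{-1}$. Suppose that, for a constant $K$,
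\[
\Tr\sC\le K,\qquad n\|\sC\|\le K,\qquad|b|\le K,\qquad nb^2\Tr(\sC J\sC J)\le1-1/K .
\]
Then, with overwhelming probability, $\Omega=J+nb\sC-\sum_j\xi_j\xi_j^*$ is invertible and:
\begin{enumerate}
\item if $J$ has finite index, the index of $\Omega$ is that of $J$ when $b>0$, and that of $J$ plus $n$ when $b<0$;
\item $\la\xi_j,\Omega^{-1}\xi_j\ra=b-1+o(1)$ for all $j$.
\end{enumerate}
Moreover $\la u,(\Omega^{-1}-J)u\ra\to0$ in probability for deterministic unit vectors $u$. All bounds depend only on $K$, $c$ and the $C_p$.
\end{lemma}
\begin{proof}
Put $\eta=n^{-c/2}$, $\Lambda=n^{c/20}$, $\Omega_k=J+kb\sC-\sum_{j\le k}\xi_j\xi_j^*$ and $G_k=\Omega_k^{-1}$. Write $\E_k$ for expectation given $\xi_1,\dots,\xi_k$. When $G=G_k$ exists and $\|G\|\le\Lambda$, set $\xi=\xi_{k+1}$ and
\[
\hat G=(\Omega_k+b\sC)^{-1},\qquad v=\hat G\xi,\qquad V=\E_kvv^*=\hat G\sC\hat G,\qquad b_k=(1-\la\xi,v\ra)^{-1}.
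\]
Then $\|\hat G\|\le2\Lambda$ and $Q:=\hat G-G=-bV+\mathcal E$, with $\|Q\|=O(\Lambda^2/n)$ and $\|\mathcal E\|=O(\Lambda^3/n^2)$. The trace norms $\|Q\|_{\rm tr}$ and $\|\mathcal E\|_{\rm tr}$ obey these bounds multiplied by $n$. If $b_k$ is finite, the Sherman--Morrison formula gives
\begin{equation}\label{incr}
G_{k+1}-G_k=Q+b_kvv^*=b(vv^*-V)+(b_k-b)vv^*+\mathcal E .
\end{equation}
Call step $k$ \emph{good} if $\|G_k\|\le\Lambda$ and $|\la\xi,A\xi\ra-\Tr\sC A|\le\eta\|A\|$ for $A=\hat G$ and for $A=\hat GA'\hat G$ with $A'\in\{I,\sC,\sC G,\sC G\sC\}$. By \eqref{QC}, these five inequalities hold with overwhelming conditional probability. Let $\mathcal G_k$ be the event that steps $0,\dots,k-1$ are good.

\emph{Three traces.} Let $\mathsf x_k=\Tr\sC G_k$, $\mathsf y_k=n\Tr(\sC G_k\sC G_k)$ and $\mathsf z_k=\Tr\sC G_k^2$. We show by induction that, on $\mathcal G_k$, the inverse $G_k$ exists and
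\begin{equation}\label{boot}
|\mathsf x_k-\mathsf x_0|\le1/(4K),\qquad 0\le\mathsf y_k,\mathsf z_k\le K^3+1 .
\end{equation}
Assume this up to $k$, and let step $k$ be good. Then $\la\xi,v\ra$, $n\la v,\sC v\ra$ and $|v|^2$ equal $\mathsf x_k$, $\mathsf y_k$ and $\mathsf z_k$ up to $O(\eta\Lambda^2)$. In particular $|v|=O(1)$ and $b_k-b=O(|\mathsf x_k-\mathsf x_0|+\eta\Lambda^2)$. For the operators $A'$ above, \eqref{incr} gives
\begin{equation}\label{lin}
\Tr A'(G_{k+1}-G_k)=O\big(\|A'\|(|\mathsf x_k-\mathsf x_0|+\eta\Lambda^2)\big).
\end{equation}
With $A'=\sC$, Gronwall's lemma yields $\mathsf x_{k+1}-\mathsf x_0=O(\eta\Lambda^2)$ and $b_k-b=O(\eta\Lambda^2)$.

In the increments of $\mathsf y$ and $\mathsf z$, the terms linear in $G_{k+1}-G_k$ are $O(\eta\Lambda^3/n)$ by \eqref{lin}. In the quadratic terms, $Q$ contributes $O(\Lambda^4/n^2)$. What remains is $nb_k^2\la v,\sC v\ra^2$ for $\mathsf y$ and $b_k^2\la v,\sC v\ra|v|^2$ for $\mathsf z$. Thus
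\[
n(\mathsf y_{k+1}-\mathsf y_k)=b^2\mathsf y_k^2+O(\eta\Lambda^3),\qquad n(\mathsf z_{k+1}-\mathsf z_k)=b^2\mathsf y_k\mathsf z_k+O(\eta\Lambda^3).
\]
This is an Euler scheme for a differential equation whose solution is $(\mathsf y_0,\mathsf z_0)/(1-sb^2\mathsf y_0)$. Both coordinates of the solution are at most $K^3$ for $s\le1$. By Gronwall's lemma the scheme stays within $o(1)$ of it, which proves \eqref{boot} at $k+1$.

Each good step changes $G_k$ by $O(1)$ in trace norm. So $\|G_k-J\|_{\rm tr}=O(n)$ on $\mathcal G_k$.

\emph{The norm.} Fix an even $q\ge4$ and let $F_k=\mathbf 1_{\mathcal G_k}\Tr(G_k-J)^q$. Work on $\mathcal G_k\cap\{\|G_k\|\le\Lambda\}$, outside of which $F_{k+1}=0$. Put $U=\hat G-J$ and expand $\Tr(U+b_kvv^*)^q$. A term with $r\ge2$ factors $vv^*$ is $b_k^r\prod_{i\le r}\la v,U^{p_i}v\ra$ with $\sum p_i=q-r$. H\"older's inequality for the spectral measure of $v$ bounds it by
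\[
|b_k|^r|v|^{2r-2}\la v,|U|^{q-r}v\ra .
\]
On a good step $|v|$, $b_k$ and $(b_k-b)\|U\|$ are bounded. Hence, on $\mathcal G_{k+1}$,
\[
F_{k+1}\le\Tr U^q+qb\la v,U^{q-1}v\ra+C\big(1+\la v,U^{q-2}v\ra\big).
\]
The right side has polynomially bounded second moment, so removing the indicator of the good step changes its conditional mean by $O(1)$. By convexity of $\Tr(\cdot)^q$,
\[
\Tr U^q\le F_k+q\Tr U^{q-1}(-bV+\mathcal E).
\]
The two terms $qb\Tr U^{q-1}V$ cancel. Since $V\le\frac{2K}n(1+U^2)$, we obtain
\[
\E_kF_{k+1}\le F_k+C+\frac Cn\big(\Tr U^{q-2}+\Tr U^q\big).
\]
Here $\Tr U^{q-2}\le\|U\|_{\rm tr}+\Tr U^q$ and $\Tr U^q=O(1+F_k)$. Therefore $\E F_{k+1}\le(1+C/n)\E F_k+C$, and $\E F_k=O(n)$. By Markov's inequality,
\[
\mathbb P(\mathcal G_k,\ \|G_k\|>\Lambda)=O(n\Lambda^{-q}).
\]
As $q$ is arbitrary, $\mathcal G_n$ is overwhelming.

\emph{Conclusion.} On $\mathcal G_n$, the operator $\Omega_k+sb\sC$ is invertible for $s\in[0,1]$, so its index is constant. The operator $\Omega_k+b\sC-s\xi\xi^*$ is singular exactly when $s\la\xi,v\ra=1$. Its index therefore increases by one over $s\in[0,1]$ if $b_k<0$, and is constant otherwise. Since $|b|\ge1/(K+1)$, $b_k$ has the sign of $b$. This proves the first assertion. The second follows from $\la\xi_n,G_n\xi_n\ra=b_{n-1}-1$ and exchangeability.

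For the last one, let $\mathsf u_k=\la u,v\ra^2$ on $\mathcal G_k\cap\{\|G_k\|\le\Lambda\}$, and $\mathsf u_k=0$ elsewhere. Then $\E_k\mathsf u_k=O(\Lambda^2/n)$. By \eqref{QC}, $\mathsf u_k=O(\eta\Lambda^2)$ with overwhelming probability, so $\E\mathsf u_k^2=O(\eta\Lambda^4/n)$. On $\mathcal G_n$, \eqref{incr} gives
\[
\la u,(G_n-J)u\ra=b\sum_k(\mathsf u_k-\E_k\mathsf u_k)+O(\eta\Lambda^2)\sum_k\mathsf u_k+o(1).
\]
The variance of the first term and the mean modulus of the second are $O(\eta\Lambda^4)=o(1)$.
\end{proof}

\subsection{From the population spectrum to the sample spectrum}

Call $\zeta$ \emph{regular} if $\Sigma=\E\zeta\zeta^*$ has bounded trace and $(1+n\Sigma)^{-1/2}\zeta$ is concentrated. Centered Gaussian vectors with bounded $\Tr\Sigma$ are regular, by the Hanson--Wright inequality. Let $S=\sum_{j\le n}\zeta_j\zeta_j^*$ for independent copies $\zeta_j$. Its nonzero eigenvalues are those of the Gram matrix $(\la\zeta_i,\zeta_j\ra)$.

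In this subsection $(\lambda_i)$ and $(t_i)$ are the decreasing eigenvalues of $S$ and $n\Sigma$, completed by zeros. For a finite measure $\rho$ on $[0,\infty)$ let
\[
\Psi_\rho(t)=t+t\int\frac{\rho(ds)}{t-s}.
\]

\begin{proposition}\label{sample}
Let $\zeta$ be regular, and suppose that $\rho^{(n)}=\frac1n\sum_it_i\delta_{t_i}$ converges vaguely on $[0,\infty)$ to $\rho$.
\begin{itemize}
\item[(a)] The measure $\frac1n\sum_{i\le n}\delta_{\lambda_i}$ converges to a probability measure $\pi$ depending only on $\rho$. The function $\omega(z)=\big(\int\frac{\pi(dy)}{z-y}\big)^{-1}$ satisfies $\Psi_\rho(\omega(z))=z$. For $z<0$, $t=\omega(z)$ and deterministic unit vectors $u$,
\[
\la u,z(z-S)^{-1}u\ra-\la u,t(t-n\Sigma)^{-1}u\ra\to0 .
\]
\item[(b)] Let $\zeta'$ be another regular vector with the same $\rho$. If $\sup_i|t_i-t_i'|/(1+t_i)\to0$, then $\sup_i|\lambda_i-\lambda_i'|/(1+\lambda_i)\to0$.
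\item[(c)] Suppose that $\rho\ne0$ has compact support with maximum $s_+$, and set $\Theta(t)=\inf\{\Psi_\rho(u):u>\max(t,s_+)\}$. Then the top edge of $\pi$ is $\Theta(0)$. For any $k_n=o(n)$, we have $\lambda_i=\Theta(t_i)+o(1+t_i)$ uniformly in $i\le k_n$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $\Psi_n=\Psi_{\rho^{(n)}}$. Call a real $t\ne0$ \emph{admissible} if, with constants independent of $n$,
\[
|t-n\Sigma|\ge c(1+n\Sigma),\qquad c\le|\Psi_n(t)/t|\le C,\qquad\Psi_n'(t)\ge c .
\]
For such $t$ put $b=\Psi_n(t)/t$, $P=b(t-n\Sigma)$, $J=\operatorname{sign}P$ and $\xi=|P|^{-1/2}\zeta$. A direct computation gives
\[
\Tr\sC J=1-\frac1b,\qquad nb^2\Tr(\sC J\sC J)=1-\Psi_n'(t),\qquad|P|^{1/2}\Omega|P|^{1/2}=\Psi_n(t)-S .
\]
So Lemma \ref{core} applies. Let $\mathsf n(E)=\#\{i:\lambda_i>E\}$. Let $\mathsf k(t)=\#\{i:t_i>t\}$ for $t>0$, and $\mathsf k(t)=n$ for $t<0$. If $t$ is admissible and $\Psi_n(t)>0$, then with overwhelming probability
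\begin{equation}\label{count}
\mathsf n(\Psi_n(t))=\mathsf k(t).
\end{equation}

(a) For $t<0$ we have $t\le\Psi_n(t)\le t+\Tr\Sigma$ and $\Psi_n'(t)\ge\Psi_n(t)/t$. So for $z<0$ the equation $\Psi_n(t)=z$ has a unique negative solution. It lies in $[z-\Tr\Sigma,z]$, is admissible, and converges to the negative solution of $\Psi_\rho(t)=z$. By Lemma \ref{core},
\[
\frac1n\sum_{i\le n}\frac1{z-\lambda_i}=\frac1z\Big(1+\frac1n\sum_j\la\xi_j,\Omega^{-1}\xi_j\ra\Big)=\frac1t+o(1).
\]
No mass escapes, since $z/t\to1$ as $z\to-\infty$. The identity $\Psi_\rho(\omega(z))=z$ extends analytically to $\mathbb C\setminus[0,\infty)$. The statement on $u$ is the last assertion of Lemma \ref{core}.

For (b) and (c) we need two consequences of \eqref{count}. To obtain them we \emph{open a gap} at a point $t>0$. Move the $t_i\in((1-\e)t,t]$ to $(1-\e)t$, and the $t_i\in(t,(1+\e)t)$ to $(1+\e)t$. This is achieved by multiplying $\zeta$ by a function of $\Sigma$ whose square lies between $1-\e$ and $1+\e$. It preserves regularity and $\mathsf k(t)$. Comparing Gram matrices, it multiplies each $\lambda_i$ by a factor in $[1-\e,1+\e]$. Afterwards $|t-t_i|\ge\e(t+t_i)/3$ for all $i$.

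\emph{Large eigenvalues.} Once the gap is open, $b-1$ and $\Psi_n'(t)-1$ are $O(\e^{-2}t^{-1})$. So all $t\ge C\e^{-3}$ are admissible with the same constants, and $|b-1|\le\e$ for them. Use \eqref{count} on a geometric grid of ratio $1+\e$ that ends beyond $n\Tr\Sigma$. It has $O(\log n)$ points. After renaming $\e$, we get with overwhelming probability
\begin{equation}\label{large}
|\lambda_i-t_i|\le\e t_i+C_\e\qquad\text{for all }i.
\end{equation}

\emph{Gaps of $\pi$.} We argue as in \cite{SC}. Let $E>0$ lie outside the support of $\pi$, and not be one of the isolated poles of $\omega$. Then $t=\omega(E)$ is real and nonzero, and $\omega'(E)>0$. The local inverse of $\omega$ continues $\Psi_\rho$ analytically near $t$, with real values on the real axis. By Stieltjes inversion, $t$ is outside the support of $\rho$. Moreover $\Psi_\rho(t)=E$ and $\Psi_\rho'(t)>0$.

If $t>0$, open a small gap at $t$; this does not change $\rho$. In either case $t$ is then admissible and $\Psi_n(t)\to E$. So for every $\e>0$, with overwhelming probability,
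\begin{equation}\label{gap}
\mathsf n(E+\e)\le\mathsf k(\omega(E))\le\mathsf n(E-\e).
\end{equation}

(b) We claim that for fixed $0<E<E'$, $\mathsf n'(E')\le\mathsf n(E)$ with probability tending to one. If $\pi((E,E'))>0$, this follows from (a). Otherwise choose $E<E_1<E_2<E'$ with no pole of $\omega$ in $[E_1,E_2]$. Then $\omega(E_1)<\omega(E_2)$ have the same sign, and \eqref{gap} gives
\[
\mathsf n'(E')\le\mathsf k'(\omega(E_2))\le\mathsf k(\omega(E_1))\le\mathsf n(E).
\]
The claim and its symmetric version, used on a finite grid, compare the eigenvalues in any bounded interval. The others are compared by \eqref{large}.

(c) The function $\Psi_\rho$ is convex on $(s_+,\infty)$. Let $(t_+,\infty)$ be the part where $\Psi'_\rho>0$. The inverse of $\Psi_\rho$ near infinity is $\omega$. It continues analytically along $(\Theta(0),\infty)$ with values in $(t_+,\infty)$, so $\pi$ has no mass above $\Theta(0)$.

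Conversely, let $e$ be the top edge of $\pi$. As shown above, $\omega$ maps $(e,\infty)$ onto a half-line which avoids the support of $\rho$ and on which $\Psi_\rho'>0$. This half-line is contained in $(t_+,\infty)$, and so $e=\Theta(0)$.

For bounded $t_i$, \eqref{gap} on a finite grid gives $\max(\lambda_i,e)=\Theta(t_i)+o(1)$. By (a), $\lambda_i\ge e-o(1)$ for $i\le k_n$. Large $t_i$ are covered by \eqref{large}, since $\Theta(t)=t+O(1)$.
\end{proof}

\section{Proof of the main results}\label{s6}

\subsection{The two sampling steps}

For a finite measure $\varsigma$ on $\R^d$, let $\zeta(y)\in L^2(\varsigma)$ be the function $u\mapsto f(\la y,u\ra/\sqrt d)$. We use two instances.
\begin{enumerate}
\item The measure $\varsigma$ is the law of $x$, $y=w$ and $n=n_1$. Then $\Sigma=T^*T$, and the Gram matrix is $\bK=\E[M\mid W]$. We write $S_1$ for the operator $S$.
\item The weights are fixed, $\varsigma=\frac1m\sum_i\delta_{w_i}$, $y=x$ and $n=m$. We identify $\zeta(x)$ with the vector $m^{-1/2}f(Wx/\sqrt d)$. Then $n\Sigma=\bK$ and $S=M$.
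\end{enumerate}
By tameness and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{goodW}
\max_{i,k}|W_{ik}|\prec1,\qquad\max_{i\ne j}|\la w_i,w_j\ra|\prec\sqrt d .
\end{equation}

\begin{lemma}\label{conc}
The vector $\zeta(y)$ is concentrated in the first instance and, under \eqref{goodW}, in the second.
\end{lemma}
\begin{proof}
Let $F(y)=\la\zeta(y),A\zeta(y)\ra$ with $\|A\|\le1$. At any tame $y$, the norm of $\partial^\alpha\zeta(y)$ is $\prec d^{-|\alpha|/2}$ in every $L^p$. So $F$ is slow. Viewed as an operator from tensors to $L^2(\varsigma)$, $\nabla^k\zeta(y)$ has Hilbert--Schmidt norm $\prec1$ in every $L^p$. Its operator norm is at most its Schatten $4$-norm, so by the Cauchy--Schwarz inequality
\[
\|\nabla^k\zeta(y)\|^4\le\int f^{(k)}\Big(\frac{\la y,u\ra}{\sqrt d}\Big)^4\varsigma(du)\;\Big(\iint\Big(\frac{\la u,u'\ra}{d}\Big)^{4k}\varsigma(du)\varsigma(du')\Big)^{1/2}.
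\]
For $k\ge1$ the double integral is $\prec d^{-2k}+n_1^{-1}=O(d^{-1})$.

In each term of Leibniz's formula for $\nabla^kF$, at least one of the two factors is differentiated. Bound that factor in operator norm and the other in Hilbert--Schmidt norm. This gives $\|\nabla^kF\|_p\prec d^{-1/8}$, and \eqref{p1} yields \eqref{QC} with $c=1/(9\ell)$.
\end{proof}

Taking $A=I$ in the first instance shows that $\Tr\bK/m$ is almost surely bounded. So both vectors are regular. To prove convergence in probability we may pass to subsequences. We may thus assume that the conclusions of the first step hold almost surely, and treat $W$ as deterministic in the second.

By Proposition \ref{rho}, the first step has limit $\rho_1$, and $\Psi_1(t):=\Psi_{\rho_1}(t)=t(1+\chi(t))$. Let $\pi_1,\omega_1,\Theta_1,t_+$ be the objects attached to it by Proposition \ref{sample}. The second step then has limit $\rho_2(ds)=\gamma s\,\pi_1(ds)$, with associated $\pi_2,\omega_2,\Theta_2$. We have
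\begin{equation}\label{comp}
\Psi_{\rho_2}(u)=u\Big(1+\gamma\Big(\frac u{\omega_1(u)}-1\Big)\Big)=\Psi(\omega_1(u)).
\end{equation}
On $(\theta/\psi,t_+)$ the function $\Psi=\Psi_1(1+\gamma\chi)$ decreases, so $t_*\ge t_+$. Therefore
\begin{equation}\label{Theta}
\Theta_2(\Theta_1(t))=\inf\{\Psi(t'):t'>\max(t,t_+)\}=\Psi(\max(t,t_*)).
\end{equation}

\subsection{Proofs of Theorems \ref{bulk}, \ref{main}, \ref{iid} and \ref{linear}}

\begin{proof}[Proof of Theorem \ref{bulk}]
The e.e.d. of $M$ converges to the measure $\mu$ defined by $\pi_2=\gamma\mu+(1-\gamma)\delta_0$. By \eqref{Theta} its top edge is $\mathbf u_+$. For $t>t_*$ and $z=\Psi(t)$ we have $\omega_2(z)=\Psi_1(t)$. Hence $\gamma\int\frac y{z-y}\mu(dy)=z/\omega_2(z)-1=\gamma\chi(t)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{iid}]
The function $\Theta_2$ is $1$-Lipschitz, and $N+k_d=o(n_1)$. Apply Proposition \ref{sample}(c) to both steps. By \eqref{Theta}, uniformly in $i\le N+k_d$,
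\[
\lambda_i(M)=(1+o(1))\,\Psi\big(\max\{t_*,\ n_1s_i(T)^2\}\big).
\]
Inserting \eqref{sv} proves Theorem \ref{main}.

Theorem \ref{iid} then follows from Lemma \ref{part}. Indeed, the partition $(1,\dots,1)$ has $\tau=\theta/\psi<t_*$ and multiplicity $\binom d\ell$, while the others have total multiplicity $O(d^{\ell-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Let $\Xi=\bigoplus_{k\le\ell}d^{-k/2}\Gamma_k$. By nondegeneracy, $\|\Gamma_k^{-1}\|\prec1$ for $k<\ell$. Use \eqref{sv} at each level, and Proposition \ref{blocks} with $j=k=0$ at level $0$. This gives
\[
\sup_i\frac{n_1|s_i(T)^2-s_i(\Xi)^2|}{1+n_1s_i(T)^2}\to0 .
\]
Let $\zeta'$ be centered Gaussian with covariance $\Xi\Xi^*\oplus\vartheta n_1^{-2}I_{n_1^2}$. By \eqref{DHS}, and because $B_k-a_kI$ has rank $O(d^{k-2})$, this covariance has bounded trace and limiting measure $\rho_1$.

The Gram matrix of $n_1$ copies of $\zeta'$ is within $o(1)$, in operator norm, of $\tilde\bK=\tilde W\Xi\Xi^*\tilde W^\top+\vartheta I$, where $\tilde W=(\tilde W_0,\dots,\tilde W_\ell)$. Proposition \ref{sample}(b) thus compares the eigenvalues of $\bK$ and $\tilde\bK$. Given $\tilde W$, the columns of $\tilde Y$ are independent centered Gaussian vectors with covariance $\tilde\bK$. A second use of Proposition \ref{sample}(b) compares $M$ and $M_{\mathrm{Lin}}$.
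\end{proof}

\subsection{Proof of Theorem \ref{learn}}

Write the factorization of Proposition \ref{schur} as $T=UT_0V$. For $t<0$, the operator $|t|+n_1T^*T$ lies between the two operators $(1\pm o(1))V^*(|t|+n_1T_0^*T_0)V$. Inverting, we get $\|t(t-n_1T^*T)^{-1}-R_t\|\to0$. So Proposition \ref{sample}(a) gives, for $u<0$ and deterministic $\varphi$ of bounded norm,
\begin{equation}\label{res}
\la\varphi,u(u-S_1)^{-1}\varphi\ra=\la\varphi,R_{\omega_1(u)}\varphi\ra+o(1).
\end{equation}

\emph{Eigenvectors.} Let $\varphi'=V^{-1}\varphi$, so that $\varphi'-\varphi\to0$ and $\sqrt{n_1}\,T\varphi'-\sqrt\tau\,\Phi\to0$ in $L^2$. The vector $\mathbf v'=(\la\zeta(w_i),\varphi'\ra)_i=(T\varphi'(w_i))_i$ therefore satisfies $\E|\mathbf v'-\sqrt\tau\,\mathbf v|^2\to0$.

Let $z<0$, $u=\omega_2(z)$ and $t=\omega_1(u)$. For a singular pair, $R_t\varphi=\frac t{t-\tau}\varphi+o(1)$. By \eqref{res},
\[
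\la\mathbf v',(u-\bK)^{-1}\mathbf v'\ra=\la\varphi',S_1(u-S_1)^{-1}\varphi'\ra\to\frac\tau{t-\tau}.
\]
As $\mathbf v$ depends only on $W$, Proposition \ref{sample}(a) for the second step gives
\[
\la\mathbf v,(z-M)^{-1}\mathbf v\ra\to\frac{u}{z(t-\tau)}=\frac1{(1+\gamma\chi(t))(t-\tau)}.
\]
So the spectral measure of $M$ in the direction $\mathbf v$ converges vaguely to the measure with this Cauchy transform. The transform extends meromorphically across $(\mathbf u_+,\infty)$, where $z\mapsto t$ is the inverse of $\Psi|_{(t_*,\infty)}$. It is real there, with a single pole at $\Psi(\tau)$. The residue is $\Psi'(\tau)/(1+\gamma\chi(\tau))$, as claimed.

\emph{Test error.} By \eqref{comp}, the point $\omega_1(\omega_2(-\nu))$ solves $\Psi=-\nu$, and $1+\chi$ and $1+\gamma\chi$ are positive there. They remain positive to its left, where $\Psi'>0$. So this point is $t_0$, and $c_1,c_2>0$. Define
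\[
\mathcal L(\eta)=\inf_{\mathbf c}\Big\{\frac1m\sum_j\big(\varphi(x_j)-(Y^\top\mathbf c)_j\big)^2+\nu|\mathbf c|^2+\eta\,\mathcal R(\mathbf c)\Big\}.
\]
This function is concave, and $\mathcal R(\hat{\mathbf c})$ is a supergradient at $0$.

Append the coordinate $\varphi(x)/\sqrt m$ to the vector $\zeta(x)$ of the second step. By the moment assumption, the new vector $\hat\zeta$ is still concentrated. Let $\hat\bK=m\E_x\hat\zeta\hat\zeta^*$ and $\hat S=\sum_j\hat\zeta_j\hat\zeta_j^*$. By interlacing, $\hat\bK$ has limiting e.e.d. $\pi_1$.

For $t$ near $t_0$ put $r(t)=-\nu/\Psi_1(t)$. We apply Lemma \ref{core} with $\xi=(\nu+r\hat\bK)^{-1/2}\hat\zeta$ and $J=-I$. Here $\Tr\sC\to-\gamma\chi(t)/r$, so the parameter $b_m$ of the lemma tends to $b(t)=r/(r-\gamma\chi(t))$. Also
\[
mb_m^2\Tr\sC^2\le(b/r)^2\,\gamma|\chi(t)|+o(1).
\]
At $t_0$ we have $b=r=1+\gamma\chi\in(0,1)$, so the hypotheses hold near $t_0$.

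By the lemma, $\nu+(r-b_m)\hat\bK+\hat S$ is positive definite, and the last diagonal entry of its inverse is $1+o(1)$ times that of $(\nu+r\hat\bK)^{-1}$. The reciprocal of such an entry is the minimum of the quadratic form over vectors with last coordinate $-1$. With $u=\Psi_1(t)$ and $q(t)=\la\varphi,R_t\varphi\ra$, we deduce from \eqref{res} that
\[
\mathcal L(r-b_m)=\min_{\mathbf c}\big\{r\mathcal R(\mathbf c)+\nu|\mathbf c|^2\big\}+o(1)=r\la\varphi,u(u-S_1)^{-1}\varphi\ra+o(1)=r(t)q(t)+o(1).
\]

The function $\eta(t)=r(t)-b(t)$ vanishes at $t_0$, where $\eta'=-r\Psi'/\Psi_1>0$. By concavity, $\mathcal R(\hat{\mathbf c})$ lies between the slopes of any two chords of $\mathcal L$ on opposite sides of $0$. Since $q''$ is bounded near $t_0$ uniformly in $d$, letting the chords approach $0$ gives
\[
\mathcal R(\hat{\mathbf c})=\frac{(rq)'}{\eta'}(t_0)+o(1)=\frac{q\Psi_1'-q'\Psi_1}{\Psi'}(t_0)+o(1).
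\]
Finally $\Psi_1'=1+\chi+t\chi'$ and $tq'(t)=\la\varphi,(R_t-R_t^2)\varphi\ra$, which gives the stated formula.\qed

\end{document}
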